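# Near-Quadratic Monte Carlo for a Class of Sub-Cayley Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sub-Cayley tree with $c_N\asymp\mu^NN^{\gamma-1}$ vertices at level $N$, Sokal and Thomas placed the autocorrelation time of the random walk with inward drift between $\langle N\rangle^2$ and $\langle N\rangle^{1+\gamma}$. We ask how well the best algorithm can do on the same trees, presented as languages with a membership test. For $\gamma<5/3$, an expected $O(N^2\log^3N)$ tests suffice to sample level $N$, or to estimate $c_N$, to any fixed accuracy. In the worst case order $N^2/\log^2N$ tests are necessary. For self-avoiding walks on $\mathbf Z^d$ the upper bound also holds for the running time, provided that our growth hypothesis holds with $\gamma\le1.37$, as it is conjectured to for $d=2,3,4$.

**KEY WORDS:** Monte Carlo; self-avoiding walk; sub-Cayley tree; dimerization; approximate counting; martingale.

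## 1. INTRODUCTION

Few Monte Carlo algorithms for the self-avoiding walk (SAW) come with a proof of efficiency, even if one grants the conjectured growth $c_N\asymp\mu^NN^{\gamma-1}$ of the number of $N$-step walks. The main exception is the algorithm of Berretti and Sokal [1], which adds or removes one step at the end of the walk. Sokal and Thomas [2] viewed it as a random walk with inward drift on a *sub-Cayley tree*, a rooted tree that contains a rooted copy of the tree of descendants of each of its vertices. They proved that its autocorrelation time satisfies

$$\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma},\tag{1.1}$$

where $\langle N\rangle$ is the mean level in equilibrium; see also [3]. Randall and Sinclair [4] adapted the chain to sample walks of fixed length and to estimate $c_N$. Their mixing bound is again $N^{1+\gamma}$, up to logarithms. To our knowledge no algorithm has been shown to do better under this hypothesis in dimension two or three, where $1+\gamma$ is predicted to be $75/32$ and about $2.157$.

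In [2] the sub-Cayley property enters only the analysis. The random walk itself makes no use of the fact that a segment found in one part of the tree can be tried in another. This suggests a question: *is the exponent $1+\gamma$ a property of the tree, or only of the walk? What is the least cost of any algorithm that knows only that the tree is sub-Cayley?*

The vertices of such a tree can be written as words, in such a way that every segment of a vertex is again a vertex. Let $Q(N)$ be the expected number of tests "is this word a vertex?" that the best algorithm needs, in the worst case, to sample level $N$ to within a small fixed total-variation error. Under the growth hypothesis (2.1), with $1\le\gamma<5/3$ and constant $A\ge4$, and on alphabets of at least four letters, we prove

$$N^2/\log^2N\lesssim Q(N)\lesssim N^2\log^3N.\tag{1.2}$$

The same bounds hold for estimating $c_N$. So the lower exponent in (1.1) applies to every algorithm, and it can be attained. The random walk need not attain it: for each $\gamma\in(1,2)$ we give a tree on which $\tau\asymp\langle N\rangle^{1+\gamma}$.

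For SAWs we also charge for the time spent in the tests. If (2.1) holds with $\gamma\le1.37$, the expected running time is still $O(N^2\log^3N)$. This covers the predicted values $\gamma=43/32$ in $d=2$ and $\gamma\approx1.157$ in $d=3$.

The hypothesis is a theorem for $d\ge5$ [5] and a conjecture for $d=2,3,4$; see [6], and [7] for recent progress on the square lattice. Our lower bound concerns the class of trees, not the SAW itself. We do not determine the optimal exponent for $\gamma\ge5/3$.

The algorithm is a form of dimerization [8], which builds a walk by joining two halves. Classical dimerization discards both halves after a failure, and takes time $N^{\Theta(\log N)}$ when $\gamma>1$ [6, 9]. Storing the pieces in pools is a familiar idea. It appears in hierarchical chain growth [10] and divide-and-conquer sequential Monte Carlo [11], and Meel and de Colnet [12] analyze dependent reuse of samples in counting words of a context-free grammar. Our contributions are a rule that makes the reuse exactly unbiased and an estimate showing that quadratic pools suffice. The pivot algorithm [9] is believed to be much faster, and we make no claim to compete with it in practice.

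## 2. PRELIMINARIES

An infinite set $L$ of words over a finite alphabet is a *factorial language* if every contiguous subword of a word of $L$ belongs to $L$. Join each nonempty word to the word obtained by deleting its last letter. The resulting tree is sub-Cayley, because $xy\mapsto y$ embeds the descendants of $x$. SAWs, written as sequences of steps, form such a language. The converse is a standard coding (compare the subperiodic trees of [13]).

**Proposition 2.1.** Every infinite, locally finite sub-Cayley tree is the tree of a factorial language.

*Proof.* Take the children of the root as letters. For each letter $a$, fix an embedding $\varphi_a$ of its tree of descendants that sends $a$ to the root. Give the root the empty word, and give a descendant $x$ of $a$ the word $w(x)=a\,w(\varphi_a(x))$. By induction on the level, $w$ is injective and the parent of $x$ receives $w(x)$ without its last letter. So the image of $w$ is closed under deletion of a first or a last letter. ∎

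Let $L_n$ be the set of words of length $n$ in $L$, and put $c_n=|L_n|$. By submultiplicativity, $\mu=\lim c_n^{1/n}$ exists and $a_n\equiv c_n\mu^{-n}\ge1$. Our growth hypothesis is

$$a_n\le An^{\gamma-1}\quad(n\ge1),\qquad a_l\le Aa_n\quad(0\le l\le n).\tag{2.1}$$

It holds for some $A$ if $c_n\asymp\mu^nn^{\gamma-1}$. It holds for every $\gamma>1$ under the prediction $a_n\asymp(\log n)^{1/4}$ for SAWs in $d=4$. It becomes weaker as $\gamma$ increases, so in upper bounds we may assume $\gamma>1$.

Algorithms are given $\gamma$ and $A$, but not $\mu$. A *test* reveals whether a given word belongs to $L$. In running times we charge one unit for a memory access, an arithmetic operation, or a uniform or Poisson random variable. Constants $C,C_0,C_1,\dots$ depend only on $\gamma$, $A$, the alphabet, and the parameter $\eta$ introduced below.

We need two estimates for two-sample averages. The first is essentially Hoeffding's variance formula [14].

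**Lemma 2.1.** Let $f\ge0$ be a function on a finite product set $Y\times Z$, and let $\langle\cdot\rangle$ denote the uniform average. Let $f'(y)$ be the average of $f(y,\cdot)$ and $f''(z)$ that of $f(\cdot,z)$. For independent uniform points $y_1,\dots,y_T\in Y$ and $z_1,\dots,z_T\in Z$, put

$$X=T^{-2}\sum_{i,j}f(y_i,z_j).\tag{2.2}$$

(a) $EX^2\le\langle f\rangle^2+T^{-1}\langle f'^2\rangle+T^{-1}\langle f''^2\rangle+T^{-2}\langle f^2\rangle$.

(b) If $\langle f\rangle\le b$, $f'\le Tb$, $f''\le Tb$ and $f\le T^2b$, then $EX^p\le(p^2b)^p$ for every integer $p\ge1$.

*Proof.* For (a), expand the square and sort the terms by which indices coincide.

For (b), expand $X^p$, fix the first $p-1$ pairs of indices, and condition on the points that they involve. Each index of the last pair either repeats an earlier one (at most $p-1$ choices) or is new (at most $T$ choices). The conditional expectations of the last factor therefore sum to at most

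$$(p-1)^2T^2b+2(p-1)T\cdot Tb+T^2b=p^2T^2b.$$

Hence $EX^p\le p^2b\,EX^{p-1}$. ∎

## 3. DIMERIZATION WITH PEDIGREES

Fix $N\ge2$. Split $\{1,\dots,N\}$ recursively, dividing an interval of length $k\ge2$ into a left part of length $k'=\lceil k/2\rceil$ and a right part of length $k''=\lfloor k/2\rfloor$. Call all the resulting intervals, including $\{1,\dots,N\}$, *nodes*. Distinct nodes of equal length are disjoint.

Let $\Lambda$ be the set of node lengths other than 1. A node at depth $h$ has length $\lfloor N/2^h\rfloor$ or $\lceil N/2^h\rceil$. So for each $\eta>0$,

$$\sum_{k\in\Lambda}k^{-\eta}\le C.\tag{3.1}$$

The algorithm builds one *pool* $S_k$ for each length. An *item* of $S_k$ carries a word of $L_k$ and a set called its *pedigree*. Different items may carry the same word. All items of $S_k$ have the same weight $\theta_k$, and we put $\hat c_k=\theta_k|S_k|$.

The pool $S_1$ has one item for each word of $L_1$, with empty pedigree, and $\theta_1=1$. For $k\in\Lambda$ in increasing order, *stage $k$* uses parameters $R_k$ and $T_k$ and proceeds as follows.

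1. Draw a Poisson number, with mean $R_k$, of *batches*. A batch consists of a new label, $T_k$ uniform items $y_i\in S_{k'}$, and $T_k$ uniform items $z_j\in S_{k''}$, all independent. If either pool is empty, draw no batches.
2. In each batch, consider all $T_k^2$ pairs $(i,j)$. If the concatenation $y_iz_j$ belongs to $L$ *and the two pedigrees are disjoint*, add to $S_k$ an item carrying this word. Its pedigree is the union of the two pedigrees and the label of the batch.
3. Set $\theta_k=\hat c_{k'}\hat c_{k''}/(R_kT_k^2)$.

Given $\eta>0$ and $\varepsilon,\delta\in(0,\frac12]$, write $m=N/k$ and $H=k^{\gamma-1}$. Let $T_k$ be any integer in $[1,H]$, and put

$$b_k=\frac{m^2H^3}{T_k^2},\qquad R_k=\Theta k^\eta b_k,\qquad\Theta=\frac{C_0p^3}{\varepsilon^2},\qquad p=\lceil C_0\log(N/\delta)\rceil.\tag{3.2}$$

Until Section 4 the reader may take $T_k=1$.

**Theorem 3.1.** Let $L$ satisfy (2.1) with $1<\gamma<2$, and let $C_0$ be sufficiently large.

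(a) For every $w\in L_N$, the total weight of the items of $S_N$ that carry $w$ has expectation 1.

(b) The event $\mathcal B=\{|\log(\hat c_N/c_N)|>\varepsilon\}$ satisfies $P(\mathcal B)\le\delta$ and $E[\hat c_N1_{\mathcal B}]\le\delta c_N$.

We first outline the proof. We let the batches arrive in continuous time and follow, for each interval, the weighted number of words that can be assembled on it. The pedigree rule makes these numbers martingales (Lemma 3.1).

The difficulty is that one piece may be unusually easy to extend. Apart from powers of $H$, its influence on the count can be $m^\gamma$, while the mean influence is of order $m$. These two facts alone give a second moment $m^{1+\gamma}$, the exponent in (1.1). But a family of influential pieces cannot be large, since otherwise words containing many of them would violate (2.1). This gives a tail bound (Lemma 3.2), which lowers the second moment to $m^2$ when $\gamma<2$ (Lemma 3.3).

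The tail bound is available only while the martingales stay near their initial values. It then shows that they are unlikely to leave (Lemma 3.4). This circular step plays the role of the continuity argument in [2].

We now fix a stage $k$ and drop the subscripts on $R$, $T$ and $b$. The batches arrive at rate $R$ during the time interval $[0,1]$. A *block* is a maximal node of length less than $k$, and a *slot* is a node of length $k$. The blocks partition $\{1,\dots,N\}$, and each slot consists of two blocks. An interval $I$, possibly empty, is *admissible* if it is a union of blocks. Let $n(I)\le m$ be the number of slots contained in $I$.

A *filling* of an admissible interval $I$ at time $t$ is obtained as follows:

- Declare each slot contained in $I$ to be open or closed.
- On each closed slot, place an item of $S_k$ that has arrived by time $t$.
- On each remaining block of $I$, place an item from the pool of its length.

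We require that the resulting word belong to $L$ and that the pedigrees be pairwise disjoint. The weight of a filling is $\mu^{-|I|}$, times the weights of its items, times a factor $s\ge0$ for each open slot. Let $F_I(t,s)$ be the total weight of all fillings, with $F_\emptyset=1$.

The following facts are immediate from the definition:

- $F_I(0,s)=s^{n(I)}F_I(0,1)$, and at the first stage $F_I(0,1)=a_{|I|}$.
- If $I$ is still admissible at the next stage, then $F_I(1,0)$ is the value of $F_I(0,1)$ at that stage.
- If $I$ is a block, then $F_I=\mu^{-|I|}\hat c_{|I|}$.
- At the last stage, $F_{\{1,\dots,N\}}(1,0)=\mu^{-N}\hat c_N$.

For $(y,z)\in S_{k'}\times S_{k''}$, let $\Phi_I(y,z)$ be the total weight of fillings with a marked open slot carrying $(y,z)$, the factor $s$ of that slot being omitted. Then $\sum_{y,z}\Phi_I(y,z)=\partial_sF_I$.

**Lemma 3.1.** The arrival of a batch increases $F_I$ by

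$$\frac{|S_{k'}||S_{k''}|}{RT^2}\sum_{i,j}\Phi_I(y_i,z_j).\tag{3.3}$$

For each $s_0\ge0$, the process $F_I(t,s_0+1-t)$ is a martingale. The same is true if only fillings that spell a prescribed word are counted.

*Proof.* All items from the new batch have its label in their pedigrees, so a new filling uses such an item in exactly one slot. Replace this item by its two parents and open the slot. The result is an old filling with a marked open slot carrying $(y_i,z_j)$.

Conversely, in any such old filling the word $y_iz_j$ lies in $L$, because $L$ is factorial, and the two pedigrees are disjoint. So the batch does create the corresponding item. Since $\theta_k/(\theta_{k'}\theta_{k''})=|S_{k'}||S_{k''}|/(RT^2)$, this proves (3.3).

The mean of (3.3) is $\partial_sF_I/R$, and batches arrive at rate $R$. This exactly compensates the derivative $-\partial_sF_I$ between arrivals. Given the earlier stages, all these quantities are bounded by a polynomial in the number of batches, so we have a true martingale. (If a parent pool is empty, then $\partial_sF_I=0$ and nothing changes.) The replacement above preserves the word spelled, which gives the last assertion. ∎

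Taking $s_0=0$ and passing through all the stages proves Theorem 3.1(a).

For part (b) we must also control $\partial_sF_I$ near $s=0$, so we follow several values of $s_0$ at once. For $j=0,1,\dots,\lceil m\rceil$, put

$$W_{I,j}(t)=\frac{F_I(t,\,j/m+1-t)}{(1+j/m)^{n(I)}\,a_{|I|}}.\tag{3.4}$$

At the start of a stage, $W_{I,j}$ equals the final value of $W_{I,0}$ from the preceding stage. At the start of the first stage it equals 1. Let $\sigma$ be the first moment of the whole run at which $|\log W_{I,j}|\ge\varepsilon$ for some admissible $I$ and some $j$, with $\sigma=\infty$ if there is none.

In the next two lemmas we fix a time $t<1$ in stage $k$ at which

$$\tfrac12\le W_{J,j}\le2\qquad\text{for all admissible }J\text{ and all }j.\tag{3.5}$$

This holds before $\sigma$, and also for the left limits at $\sigma$. Fix $I$ and $j$, and put $s=j/m+1-t$ and $\rho=1+j/m$. Let $\mathbf E$ denote expectation over fillings of $I$, chosen in proportion to their weights.

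**Lemma 3.2.** Let $U$ contain a fraction $u$ of the pairs in $S_{k'}\times S_{k''}$, and let $n_U$ be the number of open slots carrying a pair in $U$. Put $D=H^2$ if membership in $U$ depends on only one coordinate, and $D=H^3$ otherwise. Then

$$\mathbf E\,n_U\le\min(x,4x^{1/\gamma}),\qquad x=C_1suDm^\gamma,\qquad C_1=32eA^4.\tag{3.6}$$

*Proof.* For $r\ge1$, the quantity $F_I\,\mathbf E\binom{n_U}r$ is the total weight of fillings with $r$ marked open slots carrying pairs in $U$. The marked slots can be chosen in at most $(em/r)^r$ ways.

Cut the marked slots out of $I$. If $U$ depends on one coordinate, cut out only the corresponding block of each marked slot. There remain $r+1$ admissible intervals $J_0,\dots,J_r$, and the filling restricts to a filling of each. We obtain an upper bound by summing over these fillings and over the removed items independently.

By (3.5), applied to blocks, $\mu^{-k'}\hat c_{k'}\le2a_{k'}\le2AH$, and likewise for $k''$. So each removed piece, together with its factor $s$, contributes at most $4A^2suD/H$ in either case. Also,

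$$F_{J_i}\le2\rho^{n(J_i)}a_{|J_i|},\qquad F_I\ge\tfrac12\rho^{n(I)}a_{|I|},\qquad\sum_in(J_i)\le n(I).$$

By (2.1), $a_{|J_0|}\le Aa_{|I|}$. Since $\sum_{i=1}^r(1+|J_i|)\le N$, the arithmetic–geometric mean inequality gives

$$\prod_{i=1}^ra_{|J_i|}\le\big[A(N/r)^{\gamma-1}\big]^r.$$

Combining these bounds and using $N^{\gamma-1}=m^{\gamma-1}H$, we find

$$\mathbf E\binom{n_U}r\le4A\big[8eA^3suD(m/r)^\gamma\big]^r\le(x/r^\gamma)^r.\tag{3.7}$$

The case $r=1$ gives $\mathbf En_U\le x$, which proves (3.6) when $x\le1$. If $x>1$, take $r=\lceil x^{1/\gamma}\rceil$. Every integer $n\ge0$ satisfies $n\le r+r\binom nr$, so (3.7) gives $\mathbf En_U\le2r\le4x^{1/\gamma}$. ∎

Put $f=|S_{k'}||S_{k''}|\Phi_I/F_I$, and define $X$ from a fresh batch by (2.2). By Lemma 3.1, an arrival multiplies $W_{I,j}$ by $1+X/R$. Between arrivals, its logarithmic derivative is $-\langle f\rangle=-EX$.

**Lemma 3.3.** Conditionally on the present state,

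$$EX^2\le Cb(1-t)^{1-\gamma},\qquad EX^p\le(C_1p^2b)^p,\qquad X\le C_1N^3.\tag{3.8}$$

*Proof.* We first bound $\langle f\rangle=\partial_sF_I/F_I$. The polynomial $F_I(t,\cdot)$ has nonnegative coefficients and degree at most $m$. If $j=\lceil m\rceil$, then $s\ge1$ and so $\langle f\rangle\le m$. Otherwise convexity and (3.5), for $j$ and $j+1$, give

$$\partial_sF_I(t,s)\le mF_I(t,s+1/m)\le4m(1+1/m)^{n(I)}F_I(t,s).$$

In both cases $\langle f\rangle\le11m$.

Let $g$ be $f$, $f'$ or $f''$, with $D$ equal to $H^3$, $H^2$ or $H^2$ respectively. If $U$ is defined by a condition on the value of $g$, then

$$\langle g1_U\rangle=\langle f1_U\rangle=\mathbf En_U/s.$$

Applying the first bound in (3.6) to the set where $g$ is largest gives

$$g\le C_1Dm^\gamma.\tag{3.9}$$

Next take $U=\{g>v\}$ and put $\psi(v)=\langle g1_U\rangle$. Then $u\le\psi(v)/v$, so the second bound in (3.6) gives

$$\psi(v)\le\frac{4m}s\Big(\frac{C_1sD\,\psi(v)}v\Big)^{1/\gamma}.$$

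Solving this inequality yields

$$\psi(v)\le m(v_0/v)^{1/(\gamma-1)},\qquad v_0=16C_1mDs^{1-\gamma}.$$

We also have $\psi(v)\le11m$. Since $\gamma<2$, the tail is integrable, and

$$\langle g^2\rangle=\int_0^\infty\psi(v)\,dv\le\Big(11+\frac{\gamma-1}{2-\gamma}\Big)mv_0\le Cm^2Ds^{1-\gamma}.\tag{3.10}$$

Now use $s\ge1-t$ and $T\le H$. Lemma 2.1(a) gives the first bound in (3.8). By (3.9), the hypotheses of Lemma 2.1(b) hold with $C_1b$ in place of $b$, which gives the second. Finally, $X\le\max f\le C_1m^2H^3\le C_1N^3$. ∎

**Lemma 3.4.** If $C_0$ is sufficiently large, then $P(\sigma<\infty)\le Cp^3N^8e^{-p}$, with $C$ independent of $C_0$.

*Proof.* We use an exponential supermartingale in the manner of Freedman [15]. Fix a stage, an interval $I$ admissible at that stage, and an index $j$. There are at most $2N^4$ choices. Let $W$ equal $W_{I,0}$ during the earlier stages and $W_{I,j}$ during the chosen one. Stop it at $\sigma$ or at the end of the chosen stage, whichever comes first. If $\sigma<\infty$, at least one of these processes ends with $|\log W|\ge\varepsilon$.

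Put $q=2p/\varepsilon$, and call an arrival *large* if $X>R/q$. For $x\ge0$,

$$(1+x)^{-q}\le1-qx+q^2x^2,\qquad(1+x)^q1_{\{x\le1/q\}}\le1+qx+q^2x^2.$$

Consider the two nonnegative processes $W^{-q}$ and $W^q1_{\{\text{no large arrival so far}\}}$, both starting at 1. In each, the linear term above cancels the motion between arrivals. So the drift of each is at most $q^2EX^2/R$ times its current value.

By (3.1), (3.2) and (3.8), the integral of this rate over all stages is at most

$$q^2\sum_{k\in\Lambda}\frac C{\Theta k^\eta}\int_0^1(1-t)^{1-\gamma}\,dt\le\frac{Cq^2}\Theta\le p$$

when $C_0$ is large. The final values of both processes therefore have expectation at most $e^p$. By Markov's inequality, the probability that $W$ ends with $|\log W|\ge\varepsilon$ and has had no large arrival is at most $2e^{p-q\varepsilon}=2e^{-p}$.

It remains to consider large arrivals. If $C_0\ge2eC_1$, then $C_1p^2bq/R\le\varepsilon/e$. By the second bound in (3.8), the expected number of large arrivals in one stage is at most

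$$R\Big(\frac{C_1p^2bq}R\Big)^p\le C_1p^2bq\,(\varepsilon/e)^{p-1}\le Cp^3N^3e^{-p},$$

where we used $p\ge2$ and $b\le N^3$. Summing over the at most $N$ stages and the $2N^4$ processes proves the lemma. ∎

*Completion of the Proof of Theorem 3.1.* Let $W$ be $W_{I,0}$ with $I=\{1,\dots,N\}$, followed through all the stages. It is a martingale with final value $\hat c_N/c_N$. In particular $\mathcal B\subset\{\sigma<\infty\}$.

Since $R\ge1$, the last bound in (3.8) gives $W(\sigma)\le2(1+C_1N^3)$. Optional stopping then yields

$$E[\hat c_N1_{\mathcal B}]/c_N\le E[W(\sigma)1_{\{\sigma<\infty\}}]\le Cp^3N^{11}e^{-p}.$$

For large $C_0$, both this bound and that of Lemma 3.4 are at most $\delta$. ∎

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, one can sample from $L_N$ with total-variation error at most $3\delta$, at the expected cost of $O(1)$ runs with $\varepsilon=\frac12$.

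*Proof.* Let $c^*$ be the value of $\hat c_N$ from a preliminary run. Then make up to $\lceil9\log(1/\delta)\rceil$ further independent runs, accepting each with probability $\min\{1,\hat c_N/(ec^*)\}$. Output the word of a uniform item of $S_N$ from the first accepted run. If $c^*=0$ or no run is accepted, output anything.

Suppose that $|\log(c^*/c_N)|\le\frac12$, which fails with probability at most $\delta$. By Theorem 3.1(a), a run is accepted with output $w$ with probability at most $1/(ec^*)$. Outside $\mathcal B$ we have $\hat c_N\le ec^*$, so by part (b) a run is accepted with probability at least

$$(1-\delta)c_N/(ec^*)\ge\tfrac12e^{-3/2}>\tfrac19.$$

Given acceptance, each word therefore has probability at most $1/[(1-\delta)c_N]$. This law is within $\delta$ of uniform. The probability that no run is accepted is at most $\delta$.

The expected number of runs is at most $10+\delta\lceil9\log(1/\delta)\rceil=O(1)$. The decision to begin a run is independent of its cost, so Wald's identity applies. ∎

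**Corollary 3.2.** Let $L$ satisfy (2.1) with $1\le\gamma<5/3$. An expected $O(N^2\log^3(N/\delta))$ tests suffice to sample from $L_N$ with total-variation error $\delta$. An expected $O(\varepsilon^{-2}N^2\log^3(N/\delta))$ tests suffice to estimate $c_N$ within a factor $e^{\varepsilon}$ with probability at least $1-\delta$.

*Proof.* We may assume $\gamma>1$. The expected number of tests in the stages of one run is at most

$$\sum_{k\in\Lambda}R_kT_k^2=\Theta N^2\sum_{k\in\Lambda}k^{3\gamma-5+\eta}.\tag{3.11}$$

Take $\eta=(5-3\gamma)/2$, and use (3.1), Theorem 3.1 and Corollary 3.1. ∎

**Remark.** For $5/3\le\gamma<2$, formula (3.11) gives the exponent $3\gamma-3+\eta$. For small $\eta$ this is still less than $1+\gamma$.

## 4. RUNNING TIME FOR SELF-AVOIDING WALKS, BY MATRIX MULTIPLICATION

Testing a $k$-step walk directly takes time about $k$. With $T_k=1$, this changes the exponent of $k$ in (3.11) to $3\gamma-4+\eta$. The running time is then near-quadratic for $\gamma<4/3$, which covers the prediction for $d=3$ but narrowly misses $43/32$. The batches are there to close this gap.

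Fix $\omega\in(2,3]$ such that $T\times T$ matrices can be multiplied in $O(T^\omega)$ operations. We may take $\omega=2.38$ [16]. The next lemma uses the splitting into frequent and rare elements from Yuster and Zwick [17].

**Lemma 4.1.** Let $T\le k$, and let $Y_1,\dots,Y_T,Z_1,\dots,Z_T$ be lists of at most $2k$ distinct elements each, from an ordered set. All pairs $(i,j)$ with $Y_i\cap Z_j=\emptyset$ can be found in time $O(kT^{(\omega+1)/2}+kT\log k)$.

*Proof.* Sort all the entries, and put $\Delta=T^{(\omega-1)/2}\le k$. For each element that lies in at most $\Delta$ lists, enumerate the pairs that share it. This costs $O(kT\Delta)$ in total.

There are at most $4kT/\Delta$ other elements. The product of their two incidence matrices detects the remaining intersections. It splits into $O(k/\Delta)$ products of $T\times T$ matrices, at a total cost of $O(kT^\omega/\Delta)$. ∎

**Theorem 4.1.** Suppose that SAWs on $\mathbf Z^d$ satisfy (2.1) with $\gamma\le1.37$. Then an $N$-step SAW can be sampled with total-variation error $\delta$ in expected time

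$$O(N^2\log^3(N/\delta)).$$

Moreover, $c_N$ can be estimated within a factor $e^\varepsilon$, with probability at least $1-\delta$, in expected time $O(\varepsilon^{-2}N^2\log^3(N/\delta))$.

*Proof.* We may take $\gamma=1.37$. Put $T_k=\lfloor H\rfloor$. Store each item as its batch label and two pointers to its parents. Creating an item then costs $O(1)$, and reading out its walk and pedigree costs $O(k)$.

In a batch, translate each walk $y_i$ to end at the origin and each walk $z_j$ to start there. Let $Y_i$ consist of the pedigree of $y_i$ and its sites other than the origin, and define $Z_j$ likewise. These sets have at most $2k$ elements. The pair $(i,j)$ is accepted exactly when $Y_i\cap Z_j=\emptyset$.

By Lemma 4.1, a batch costs $O(kH^{(\omega+1)/2})$, the logarithmic term being smaller. Since $R_k\le4\Theta k^\eta m^2H$, the expected time of a run is at most

$$C\Theta N^2\sum_{k\in\Lambda}k^{(\gamma-1)(\omega+3)/2-1+\eta}.\tag{4.1}$$

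With $\omega=2.38$ we have $(\gamma-1)(\omega+3)/2=0.9953$. Taking $\eta=0.001$, the sum is bounded by (3.1). Now apply Theorem 3.1 and Corollary 3.1. ∎

**Remark.** Strassen's exponent $\omega=\log_27$ [18] already suffices for $\gamma=43/32$, since $\frac{11}{64}(3+\log_27)<0.999$.

## 5. LOWER BOUNDS, BY COIN TOSSING

The obstruction to beating $N^2$ is that a tree may have two parts whose growth factors differ by about $1/N$. An algorithm must then decide which part is larger.

**Theorem 5.1.** Consider an algorithm that has access to $L$ only through tests. Suppose that, for every factorial language on four letters with $\mu^n\le c_n\le4\mu^n$ for all $n$, it either samples from $L_N$ with total-variation error at most $1/10$, or estimates $c_N$ within a factor 2 with probability at least $9/10$. (The task is the same for all languages.) Then, for large $N$, its expected number of tests on some such language is at least $cN^2/\log^2N$, where $c>0$ is absolute.

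These languages satisfy (2.1) with $A=4$ and every $\gamma\ge1$. So Theorem 5.1 and Corollary 3.2 together prove (1.2).

We use the non-overlapping codes of Gilbert [19]. For large $\ell$, put $r=\lceil\log_2\ell\rceil+1$. Let $\mathcal C$ be the set of binary words of length $\ell$ of the form $0^r1x1$, where $x$ has no run of $r$ zeros. At least half of all words $x$ qualify, so

$$\frac{2^\ell}{32\ell}\le|\mathcal C|\le\frac{2^\ell}{8\ell}.\tag{5.1}$$

Every codeword ends in 1 and contains $0^r$ only at its start. Hence two occurrences of codewords in a word cannot overlap.

For $\mathcal F\subset\mathcal C$, let $c_n(\mathcal F)$ count the binary words of length $n$ that contain no member of $\mathcal F$. Let $\mu_{\mathcal F}$ be their growth factor, and put $\rho_{\mathcal F}=2^{-\ell}|\mathcal F|$.

**Lemma 5.1.** We have $\mu_{\mathcal F}^n\le c_n(\mathcal F)\le2\mu_{\mathcal F}^n$. If $\rho_{\mathcal F}\ge\rho_{\mathcal G}$, then

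$$c_N(\mathcal F)\le2e^{-N(\rho_{\mathcal F}-\rho_{\mathcal G})}c_N(\mathcal G).\tag{5.2}$$

*Proof.* Write $\rho=\rho_{\mathcal F}$ and $u_n=2^{-n}c_n(\mathcal F)$. Then $u_n=1$ for $n<\ell$. Because occurrences do not overlap,

$$u_n=u_{n-1}-\rho u_{n-\ell}\qquad(n\ge\ell).$$

By (5.1), $(1-2\rho)^\ell\ge3/4$, and induction gives $u_n\ge(1-2\rho)u_{n-1}$.

Among pairs of allowed words of lengths $n$ and $n'$, the fraction with a member of $\mathcal F$ across the junction is at most

$$\sum_i\rho\,\frac{u_{n-i}\,u_{n'-\ell+i}}{u_nu_{n'}}\le\frac43\ell\rho\le\frac12.$$

Here $i$ runs over the possible numbers of letters to the left of the junction. So $c_n(\mathcal F)/2$ is supermultiplicative, while $c_n(\mathcal F)$ is submultiplicative. This proves the first claim.

Put $\lambda=\mu_{\mathcal F}/2\le1$. The series $\sum u_nx^n=(1-x+\rho x^\ell)^{-1}$ diverges as $x\uparrow1/\lambda$, so $\rho=\lambda^{\ell-1}-\lambda^\ell$. The right side is a 1-Lipschitz function of $\lambda\in[0,1]$.

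By the recurrence, $\lambda$ depends only on $|\mathcal F|$. It is nonincreasing in $|\mathcal F|$, as one sees by taking nested sets. Hence

$$\lambda_{\mathcal F}\le\lambda_{\mathcal G}-(\rho_{\mathcal F}-\rho_{\mathcal G})\le\lambda_{\mathcal G}\,e^{-(\rho_{\mathcal F}-\rho_{\mathcal G})},$$

and (5.2) follows from the first claim. ∎

*Proof of Theorem 5.1.* Put $\ell=\lceil4\log_2N\rceil$ and $\alpha=400\ell/N$. Fix $\mathcal G\subset\mathcal C$ of size $\lfloor|\mathcal C|/2\rfloor$. Put each codeword into $\mathcal F$ independently with probability $\frac12\pm\alpha$, where the sign is unknown.

Let $L$ consist of the words over $\{0,1\}$ that avoid $\mathcal F$, together with the words over a disjoint copy $\{0',1'\}$ that avoid the copy of $\mathcal G$. By Lemma 5.1, $\mu^n\le c_n\le4\mu^n$.

Since $|\mathcal C|\ge N^3$ for large $N$, Chebyshev's inequality and (5.1) show that $\pm(\rho_{\mathcal F}-\rho_{\mathcal G})\ge6/N$ with probability $1-o(1)$. By (5.2), the ratio $c_N(\mathcal F)/c_N(\mathcal G)$ is then below $1/100$ for the plus sign and above $100$ for the minus sign. So the alphabet of the sampled word, or the estimate of $c_N$, identifies the sign with probability at least $7/8$ in either case.

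Suppose that the algorithm makes at most $Q$ tests in expectation on every language in the class. We answer its tests by revealing the coins that define $\mathcal F$. Only words over $\{0,1\}$ need any coins. If such a word contains a known member of $\mathcal F$, we answer no. Otherwise we inspect its unrevealed codewords one at a time, stopping when one is found in $\mathcal F$.

Each test thus reveals at most one new member of $\mathcal F$. Each inspected codeword is a member with probability at least $1/3$. By Wald's identity, the expected number of coins revealed is at most $3Q$, and with probability at least $7/8$ it is at most $24Q$.

It follows that $\lfloor24Q\rfloor$ independent coins identify the sign with probability at least $3/4$ in either case. Their two laws are therefore at total-variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$. The relative entropy of one coin is at most $9\alpha^2$ for large $N$, so $Q\ge1/(432\alpha^2)$. ∎

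**Remark.** Take the letter-by-letter product of these languages with a fixed factorial language having $c_n\asymp\mu^nn^{\gamma-1}$. This gives the same lower bound, on a larger alphabet, among languages with that two-sided growth exponent.

We end with an example showing that the upper bound in (1.1) cannot be improved for the random walk itself. Recall that this walk moves to the parent with probability $1/M$, moves to each child with probability $\beta/M$, and otherwise stays put. Its invariant measure is $\pi(x)=\beta^{|x|}/Z$, where $|x|$ is the level of $x$. Near $\beta=1/\mu$, the autocorrelation time $\tau$ is of the order of the inverse spectral gap.

**Example 5.1.** Let $1<\gamma<2$. Put $h(0)=0$ and $h(i)=\lfloor(2-\gamma)\log_2i\rfloor$ for $i\ge1$. Let $L$ consist of:

- all words over $\{0,1\}$ and all words over $\{0',1'\}$;
- all words $yz$, with $y$ a nonempty word over $\{0,1\}$ and $z$ a nonempty word over $\{0',1'\}$, such that $z_i=0'$ whenever $h(i)>h(i-1)$.

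This language is factorial, and for $n\ge1$,

$$c_n=2^n\Big(2+\sum_{i=1}^{n-1}2^{-h(i)}\Big)\asymp2^nn^{\gamma-1}.$$

Take $M=3$ and let $\beta\uparrow\frac12$. Then $\tau\asymp\langle N\rangle^{1+\gamma}$.

*Proof.* Put $\xi=(1-2\beta)^{-1}$, so that $\langle N\rangle\asymp\xi$. Let $f(x)$ be the number of unprimed letters in $x$, with a minus sign if the first letter is 1. By symmetry $f$ has mean zero, and

$$Z\,\mathrm{Var}_\pi f=\sum_{n\ge1}n^2(2\beta)^n\sum_{i\ge0}(2\beta)^i2^{-h(i)}\asymp\xi^3\,\xi^{\gamma-1}.$$

The function $f$ changes only when an unprimed letter is added or removed, and then by 1. Its Dirichlet form is therefore

$$\frac1{MZ}\sum_{n\ge1}(2\beta)^n\le\frac{\xi}{MZ}.$$

So the spectral gap is $O(\xi^{-1-\gamma})$. The matching bound $\tau=O(\xi^{1+\gamma})$ is Corollary 3.1 of [2]. ∎
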